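\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mbbh}{\mathbb{H}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcj}{\mathcal{J}}
\newcommand{\ep}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\bic}{\mathrm{SQBIC}}

\title[Selecting volatility covariates from one path]{Selecting volatility covariates from one path: minimax rates and a semiparametric quasi-BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a covariate $V$ affects the volatility of a scalar process when the effect of another, $d$-dimensional covariate $U$ is an unknown function of known H\"older smoothness $\beta\ge1$. The data are $n$ observations of one path on a fixed time interval, and $(U,V)$ is a uniformly elliptic diffusion with smooth diffusion coefficient. The minimax rate for estimating or detecting a smooth identifiable effect of $V$ is $n^{-1/2}$, $(\log n/n)^{1/2}$, $n^{-(2\beta+1)/(4\beta+4)}$ and $n^{-\beta/(2\beta+2)}(\log n)^{-1/2}$ for $d=1,2,3,4$, and $n^{-\beta/(2\beta+2)}$ for every $d\ge5$. These regimes come from the near self-intersections of $U$. We construct a quasi-likelihood that attains the rate, a consistent Schwarz-type criterion, and a test that needs no parametric model. They allow leverage and finite-activity jumps in the response. The lower bound holds for each such covariate diffusion that is independent of the noise driving the response.
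\end{abstract}

\maketitle

\section{Introduction}

Let $w=(w^1,w^2,\dots)$ be a finite-dimensional standard Wiener process on a filtered probability space $(\Omega,\mcf,(\mcf_t),P)$. Consider a real-valued response $Y$ and a covariate $X=(U,V)$ in $\R^d\times\R^q$, $d,q\ge1$, given by
\begin{equation}\label{model}
Y_t=\int_0^t\mu_s\,ds+\int_0^t\sqrt{S(X_s)}\,dw^1_s+J_t,\qquad
X_t=x_0+\int_0^t\mu'_s\,ds+\int_0^t\sigma'(X_s)\,dw_s .
\end{equation}
Here
\begin{itemize}
\item the drifts $\mu,\mu'$ are unknown bounded adapted processes;
\item $\sigma'$ is unknown, smooth and uniformly elliptic, so $U$, $V$ and $w^1$ may be coupled;
\item $J$ is a contamination, for example a jump process of finite activity.
\end{itemize}
We observe $(X_{i/n},Y_{i/n})$ for $i=0,\dots,n$.

Eguchi and Masuda \cite{EM26} gave jump-robust criteria for choosing among parametric forms of $S$. Their consistency theorem needs one candidate to be exactly right. On a fixed time interval this requirement matters a great deal: if the form in a relevant covariate is wrong, then an independent and irrelevant covariate can be selected with probability tending to one (Remark \ref{rem:spur}). We therefore leave the effect of $U$ unspecified and write
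\begin{equation}\label{semi}
\log S(u,v)=g(u)+f(u,v),
\end{equation}
where $g$ is an unknown $\beta$-H\"older function, $\beta\ge1$. The $m$-th candidate model $\mathcal M_m$, $m=1,\dots,M$, states that $f=f_m(\cdot,\theta_m)$ for some $\theta_m\in\overline\Theta_m\subset\R^{p_m}$. The basic example is $f=\theta^\top v$, with one candidate for each subset of the coordinates of $V$.

We determine how small an effect of $V$ can be found from a single path. The answer is
\begin{equation}\label{rate}
r_n=\begin{cases}
n^{-1/2},& d=1,\\
(\log n/n)^{1/2},& d=2,\\
n^{-(2\beta+1)/(4\beta+4)},& d=3,\\
n^{-\beta/(2\beta+2)}(\log n)^{-1/2},& d=4,\\
n^{-\beta/(2\beta+2)},& d\ge5.
\end{cases}
\end{equation}
The rate is attained for every smooth identifiable family and every covariate diffusion as above (Theorem \ref{thm:rate}). For each such diffusion that is independent of $w^1$, it cannot be improved (Theorem \ref{thm:low}). Thus the root-$n$ rate survives only for $d=1$, and there is no further loss beyond $d=5$. The associated Schwarz penalty is $\log r_n^{-2}$ per parameter, and the resulting criterion is consistent (Theorem \ref{thm:sel}). One statistic detects every fixed smooth direction $f$ at the same rate without knowing it. This gives consistent covariate selection with no parametric model (Theorem \ref{thm:free}).

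The form of \eqref{rate} has a geometric explanation. To separate $V$ from $g$, one compares the volatility at two times when $U$ is almost at the same place. Two times at lag $l\ep^2$ give $\ep$-close values of $U$ with probability about $l^{-d/2}$, and meanwhile $V$ moves a squared distance of about $l\ep^2$. The information is therefore proportional to $\sum_{l\le\ep^{-2}} l^{1-d/2}$, divided by $\sum_{l\le\ep^{-2}} l^{-d/2}$ to account for repeated visits. These sums change behaviour at $d=4$ and $d=2$, the critical dimensions for double points and for recurrence of Brownian motion \cite{DEK50,Law91}. The main difficulty is that the errors due to $g$ are as large as the noise in each comparison. We must show that they cancel across the self-intersections.

Let us place these results in the literature. Parametric inference on a fixed interval is developed in \cite{GJ93,UY13}, its robust version in \cite{EM25}, and Schwarz's criterion \cite{Sch78} for such models in \cite{EM18,EM26}. Nonparametric estimation for a scalar diffusion is treated in \cite{Hof99}. Tests of the local volatility hypothesis and of specified functional dependencies appear in \cite{PR12,LTT16}, and a nonparametric selection method for discrete-time ARCH models in \cite{ZW26}. Methods based on increments of estimated spot volatility, such as leverage estimators \cite{WM14}, have the rate $n^{-1/4}$. The rate \eqref{rate} equals $n^{-1/4}$ when $\beta=1$ and $d\ge5$, and is faster in all other cases.

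Model \eqref{semi} is a relative of the partially linear model \cite{Rob88}. The idea of removing $g$ by differencing nearby observations comes from \cite{Yat97,HP05}; see also \cite{BLW16}. Our model-free statistic follows the idea of \cite{Bie82}. The closest nonstationary work we know is \cite{CGL12}. It obtains the root-$n$ rate for a recurrent scalar control when the linear regressor has a stationary residual, and it explicitly excludes random-walk linear regressors. Single-index versions are studied in \cite{DGT16}. We know of no earlier minimax result for \eqref{semi}.

Section \ref{sec:pre} gives the setup and the quasi-likelihood. Section \ref{sec:bic} states the results, and Section \ref{sec:prf} proves them. The upper bounds rest on one proposition, which is proved in Appendix \ref{sec:app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic notation and setup}
We write $c,C$ for positive constants independent of $n$, $a\lesssim b$ for $a\le Cb$, and $\asymp$ for two-sided bounds. Let $A^{\otimes2}=AA^\top$ and $\Delta_iY=Y_{i/n}-Y_{(i-1)/n}$. Fix $\beta\ge1$ and $L>0$, and put $\kappa=\lceil\beta\rceil$. The class $\mathcal C^\beta(L)$ consists of the $L$-Lipschitz functions $g$ on $\R^d$ with $|g(0)|\le L$ whose derivatives of order $\kappa-1$ are $(\beta-\kappa+1)$-H\"older with constant $L$. We measure the dependence of a function $f$ on $v$ along the path by
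\[
\mce(f)=\int_0^1|\p_vf(X_t)|^2dt .
\]

\begin{ass}\label{A1}
\textup{(i)} $\sigma'$ is bounded and smooth, all its derivatives are bounded, and $\sigma'^{\otimes2}\succeq cI$.
\textup{(ii)} $\mu,\mu'$ are progressively measurable and bounded by $L$.
\textup{(iii)} $P[\#\{i\le n:\Delta_iJ\ne0\}>n^{1/5}]\to0$.
\textup{(iv)} $g\in\mathcal C^\beta(L)$.
\end{ass}

\begin{ass}\label{A2}
Each $\Theta_m$ is a bounded convex domain, or a point if $p_m=0$. Each $f_m$ is smooth on $\R^{d+q}\times\overline\Theta_m$, and $\p_x^i\p_\theta^jf_m$ is bounded for all $i\ge1$ and $j\ge0$.
\end{ass}

\begin{ass}\label{A3}
For each correctly specified candidate,
\[
\inf_{\theta\ne\theta'}|\theta-\theta'|^{-2}\,\mce\big(f_m(\cdot,\theta)-f_m(\cdot,\theta')\big)>0\quad\text{a.s.}
\]
\end{ass}

For $f_m=\theta^\top v$ this infimum is $1$. A candidate can always be normalized by $f_m(u,0,\theta)=0$, since smooth functions of $u$ are absorbed in $g$. We keep $\sigma'$, $x_0$ and the candidate families fixed. We let $g,\mu,\mu',J$ and the true parameter depend on $n$, so all statements are uniform in them.

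\subsection{Matched-block quasi-likelihood}
Put $t_j=4j/n$. Let $Q_j$ be the sum of squared deviations of the four numbers $\sqrt n\Delta_{4j+i}Y$, $1\le i\le4$, from their mean. Let $\ell_j$ be $\log Q_j$ clipped to $[-\log n,\log n]$. Up to an additive constant, $\ell_j$ is a noisy measurement of $\log S(X_{t_j})$. The centering deals with leverage and the clipping deals with jumps.

Set $k=\lceil n^{\beta/(\beta+1)}\rceil$ for $d\ge3$ and $k=\lceil n^{\beta/(\beta+1)}/\log n\rceil$ for $d\le2$. Put
\[
\ep^2=4k/n,\qquad B=\lfloor n/(8k)\rfloor,\qquad N(x)=\sum_{1\le l\le x}l^{1-d/2},\qquad G(x)=\sum_{1\le l\le x}l^{-d/2},
\]
and $N=N(B)$, $G=G(B)$. Direct calculation gives
\begin{equation}\label{tune}
B\asymp\ep^{-2},\qquad r_n^2\asymp\frac G{kN},\qquad
k\ep^{2\beta}\lesssim\begin{cases}1/\log B,&d\le2,\\ 1,&d\ge3.\end{cases}
\end{equation}

For $b=1,\dots,B$, block $b$ is the time interval $[(2b-1)\ep^2,2b\ep^2]$, with index set $\mcj_b=\{(2b-1)k,\dots,2bk-1\}$. Consecutive blocks are separated by gaps. Let $x_b=(u_b,v_b)$ and $x_b^+$ be the values of $X$ at the start and the end of block $b$. For $j\in\mcj_b\cup\{2bk\}$ put $y_{b,j}=(X_{t_j}-x_b)/\ep$, and let $z_{b,j}$ be its $U$-part. With $\mathsf p$ the vector of monomials of degree at most $\kappa$ on $\R^d$, define
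\[
\chi_b=\det\Big(\frac1k\sum_{j\in\mcj_b}\mathsf p(z_{b,j})^{\otimes2}\Big)\Big(1-\max_j|y_{b,j}|\Big)_+ .
\]
When $d\ge5$, replace $|y_{b,j}|$ by $|z_{b,j}|$ in this formula.

For a sequence $\phi=(\phi_j)$, let $\hat\phi_b$ be the least-squares polynomial of degree at most $\kappa$ fitted to $(U_{t_j},\phi_j)_{j\in\mcj_b}$. For a pair of blocks $e=(b,b')$ put
\[
\psi_e=\chi_b\chi_{b'}\big(1-|u_{b'}-u_b|/\ep\big)_+,\qquad
D_e(\phi)=\psi_e\big\{\hat\phi_{b'}(u_b)-\hat\phi_b(u_b)\big\},
\]
with $D_e=0$ when $\psi_e=0$. Thus $D_e$ compares two visits of $U$ to the same place. Sums over $e$ run over the pairs whose lag $b'-b$ lies in
\[
\Lambda=[B/\log B,\,B]\quad(d\le3),\qquad \Lambda=[\sqrt B,\,B]\quad(d=4),\qquad\Lambda=\{1\}\quad(d\ge5).
\]
We identify a function $f$ with the sequence $(f(X_{t_j}))_j$ and set
\[
\langle\phi,\phi'\rangle_n=\frac1N\sum_eD_e(\phi)D_e(\phi'),\qquad\|\phi\|_n^2=\langle\phi,\phi\rangle_n .
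\]
The matched-block quasi-log-likelihood and its maximizer are
\[
\mbbh_{m,n}(\theta)=-\frac1{2r_n^2}\,\|\ell-f_m(\cdot,\theta)\|_n^2,\qquad
\hat\theta_{m,n}\in\mathop{\rm argmax}_{\theta\in\overline\Theta_m}\mbbh_{m,n}(\theta).
\]
They use $\beta$, but not $L$, $\sigma'$ or the drifts.

\section{Semiparametric quasi-BIC}\label{sec:bic}

\subsection{The minimax rate and the information criterion}
In this subsection we consider a single candidate and drop the index $m$. Let $\pi$ be a prior density that is bounded above and away from zero on $\Theta$.

\begin{thm}\label{thm:rate}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that the candidate is correctly specified, with true value $\theta_0\in\overline\Theta$. Then $\hat\theta_n-\theta_0=O_p(r_n)$, and
\[
-\log\int_\Theta\exp\{\mbbh_n(\theta)\}\pi(\theta)\,d\theta=-\mbbh_n(\hat\theta_n)+\frac p2\log r_n^{-2}+O_p(1).
\]
\end{thm}

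No method does better, even without jumps and with $X$ observed continuously.

\begin{thm}\label{thm:low}
Suppose that Assumption \ref{A1}\textup{(i)} holds, that the first column of $\sigma'$ vanishes, and that $\mu=\mu'=J=0$. Let $f_0,f_1$ be functions on $\R^{d+q}$ whose Lipschitz constants and absolute values at $x_0$ are at most $L'$. There are priors $\Pi_n$ on $\mathcal C^\beta(L)$ with the following property. If $P_{n,\delta}$ is the law of $((X_t)_{t\le1},(Y_{i/n})_{i\le n})$ when $g\sim\Pi_n$ and $\log S=g+f_0+\delta f_1$, then
\[
d_{\rm TV}(P_{n,\delta},P_{n,0})\le C|\delta|/r_n+o(1),
\]
uniformly in $\delta,f_0,f_1$.
\end{thm}

Apply this with $\delta=|\theta_1-\theta_0|$, $f_0=f(\cdot,\theta_0)$ and $\delta f_1=f(\cdot,\theta_1)-f_0$. At distance $\delta=cr_n$ with $c$ small, every test between $\theta_0$ and $\theta_1$ has a worst-case error sum close to one. Hence $r_n$ is the minimax rate for each family with $p\ge1$ and each covariate diffusion covered by both theorems.

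\subsection{Asymptotic probability of model selection}
For a sequence $\rho_n\to\infty$ with $\rho_nr_n^2\to0$, define
\[
\bic^{(m)}_n=-2\mbbh_{m,n}(\hat\theta_{m,n})+p_m\rho_n .
\]
Theorem \ref{thm:rate} gives the Schwarz choice $\rho_n=\log r_n^{-2}$.

\begin{thm}\label{thm:sel}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $\mathcal M_{m^*}$ is correctly specified. Then $P[\bic_n^{(m)}>\bic_n^{(m^*)}]\to1$ in each of the following cases.
\begin{itemize}
\item[(i)] $\mathcal M_m$ is correctly specified and $p_m>p_{m^*}$.
\item[(ii)] $f$ is fixed and $\inf_\theta\mce(f_m(\cdot,\theta)-f)>0$ a.s.
\item[(iii)] $f=\bar f(\cdot,\theta_0)$ for a family $\bar f$ satisfying Assumptions \ref{A2} and \ref{A3}. Every function in $\mathcal M_m$ equals $\bar f(\cdot,\theta)$ for some $\theta$ with $|\theta-\theta_0|\ge\delta_n$, and $\delta_n/(r_n\sqrt{\rho_n})\to\infty$.
\end{itemize}
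\end{thm}

Take for instance $f=\theta^\top v$, and suppose that the nonzero coefficients have size at least $\delta_n$. If $\delta_n/r_n\to\infty$, a slowly growing $\rho_n$ recovers the support of $\theta$. If $\delta_n/r_n\to0$, Theorem \ref{thm:low} shows that no procedure does so uniformly.

\subsection{Selection without parametric candidates}
Let $\mch_0$ be the reproducing kernel Hilbert space of the kernel $\exp(-|x-x'|^2)$ on $\R^{d+q}$, and put
\[
T_n=\sup\{\langle h,\ell\rangle_n:\ \|h\|_{\mch_0}\le1\}.
\]
This statistic is explicit. If $\langle h,\ell\rangle_n=\sum_j\mathsf w_jh(X_{t_j})$, then $T_n^2=\sum_{j,j'}\mathsf w_j\mathsf w_{j'}\exp(-|X_{t_j}-X_{t_{j'}}|^2)$.

\begin{thm}\label{thm:free}
Suppose that Assumption \ref{A1} holds and that $\log S=g+\delta_nf_1$ with $|\delta_n|\le1$. Here $f_1$ is a fixed $C^2$ function with bounded first and second derivatives, and $\mce(f_1)>0$ a.s. Then $P[T_n>r_n\sqrt{\rho_n}]$ tends to $0$ if $\delta_n=0$, and to $1$ if $|\delta_n|/(r_n\sqrt{\rho_n})\to\infty$.
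\end{thm}

By Theorem \ref{thm:low}, in its setting, even a test that knows $f_1$ fails when $\delta_n=o(r_n)$.

The theorem also selects covariates. Suppose that $\log S$ is $C^2$ with bounded first and second derivatives. Suppose that for each $i$, either $S$ does not depend on $x_i$ or $\int_0^1|\p_iS(X_t)|^2dt>0$ a.s. Apply the test to each coordinate in turn, with that coordinate as $V$, the others as $U$, and $\beta=2$. With probability tending to one, it rejects exactly for the coordinates on which $S$ depends.

\begin{rem}\label{rem:spur}\normalfont
Here is the failure of parametric selection mentioned in the introduction. Let $(U,V)$ be a planar Wiener process independent of $w^1$, let $J=0$, and let $\log S=\sin U$. Compare the models $\phi=\alpha_1+\alpha_2u$ and $\phi=\alpha_1+\alpha_2u+\theta v$ for $\log S$, over compact parameter boxes with $\theta=0$ interior. After centering and division by $n$, the Gaussian quasi-log-likelihood converges uniformly to $\mathbb Y(\alpha,\theta)=-\frac12\int_0^1(\phi+Se^{-\phi})(X_t)\,dt$. This is also the limit contrast of the robustified versions in \cite[Lemma 5.1]{EM26}. At a $U$-measurable maximizer $\bar\alpha$ of $\mathbb Y(\cdot,0)$,
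\[
\p_\theta\mathbb Y(\bar\alpha,0)=\frac12\int_0^1V_t\big(e^{\sin U_t-\bar\alpha_1-\bar\alpha_2U_t}-1\big)dt .
\]
Given $U$, this is Gaussian with positive variance, so it is a.s.\ nonzero. Adding $V$ therefore gains a term of order $n$, and the irrelevant covariate is selected with probability tending to one. This is a spurious regression in the sense of \cite{Phi86}.
\end{rem}

\begin{rem}\normalfont
In the upper bounds, $Y$ may be a coordinate of $X$ when $J=0$ and Assumption \ref{A1} holds for the joint process. Unlike \cite{EM26}, we do not allow jumps in $X$ or a vector-valued response. We do not treat adaptation to $\beta$ or limit distributions. The weights $\chi_b$ were chosen to simplify the proofs, and we have not studied their finite-sample behaviour.
\end{rem}

\section{Proofs}\label{sec:prf}

We use the classical Gaussian bounds for the driftless equation $dX=\sigma'(X)dw$; see \cite{Aro68} and \cite[Chapter 9]{Fri64}. Let $\varphi_t$ be the $N(0,tI)$ density. Under Assumption \ref{A1}(i), the transition density satisfies
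\begin{equation}\label{heat}
p_t(x,y)\ge c\,\varphi_{ct}(y-x),\qquad|\p_x^i\p_y^jp_t(x,y)|\le Ct^{-(i+j)/2}\varphi_{Ct}(y-x)
\end{equation}
for $0<t\le4$ and $i,j\in\{0,1\}$.

The upper bounds follow from the next proposition, which is proved in Appendix \ref{sec:app}.

\begin{prop}\label{key}
Suppose that Assumption \ref{A1} holds and that $\log S=g+f$, where $|f(0)|$ and the Lipschitz constant of $f$ are bounded uniformly in $n$. Put $\zeta=\ell-f$. Let $F$ be a $C^2$ map from $\R^{d+q}$ into a separable Hilbert space $\mch$, with bounded first and second derivatives, and write $F_h=(F(\cdot),h)_\mch$.
\begin{itemize}
\item[(i)] $\sup_{\|h\|\le1}|\langle F_h,\zeta\rangle_n|=O_p(r_n)$.
\item[(ii)] For each $\delta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\delta$,
\[
\|F_h\|_n^2\ge c\,\{\mce(F_h)-\delta\|h\|^2\}\quad\text{for all }h\in\mch .
\]
\item[(iii)] There is $Z_n=O_p(1)$ such that $\|\phi\|_n\le Z_n\,\mathrm{Lip}(\phi)$ for all functions $\phi$. Here the Lipschitz constant is taken on the range of $X$.
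\end{itemize}
\end{prop}

\subsection{Proof of Theorem \ref{thm:rate}}
Let $\mch$ be the Sobolev space on $\Theta$ of an integer order larger than $1+p/2$, and let $F(x)=f(x,\cdot)$. By Sobolev embedding, $f(\cdot,\theta)-f(\cdot,\theta_0)=F_h$ for some $h$ with $\|h\|\lesssim|\theta-\theta_0|$. Moreover,
\begin{equation}\label{quad}
\mbbh_n(\theta)-\mbbh_n(\theta_0)=r_n^{-2}\big\{\langle F_h,\zeta\rangle_n-\tfrac12\|F_h\|_n^2\big\}.
\end{equation}
Put $t=|\theta-\theta_0|/r_n$. By Proposition \ref{key} and Assumption \ref{A3}, outside an event of arbitrarily small probability there are $c,C>0$ such that, for all $\theta$,
\begin{equation}\label{sand}
-Ct-Ct^2\le\mbbh_n(\theta)-\mbbh_n(\theta_0)\le Ct-ct^2 .
\end{equation}
Hence $\hat\theta_n-\theta_0=O_p(r_n)$ and $\mbbh_n(\hat\theta_n)-\mbbh_n(\theta_0)=O_p(1)$. By convexity, $\Theta$ fills a fixed proportion of each small ball around $\theta_0$. Integrating the exponential of \eqref{sand} against $\pi$ therefore gives upper and lower bounds of order $r_n^p$. \qed

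\subsection{Proof of Theorem \ref{thm:low}}
We may assume $|\delta|\le r_n$. Extend $X$ beyond time $1$, and note that it is independent of $w^1$. The plan is to imitate $f_1(X_t)$ by a function of $U_t$ that depends on the path, and to hide this function in the prior.

Let $\phi$ be a tensor-product cardinal B-spline of order $\kappa+2$. Put $\ep_i=2^{-i}$ and $\phi_{i,Q}(u)=\phi(2^iu-Q)$ for $Q\in\mathbb Z^d$. At each level $i$ these functions form a nonnegative partition of unity, and their supports $K_{i,Q}$ are cubes with bounded overlap. They satisfy $\phi_{i-1,Q'}=\sum_Qc_{QQ'}\phi_{i,Q}$ with $c_{QQ'}\ge0$ and $\sum_{Q'}c_{QQ'}=1$. Also, $c_{QQ'}>0$ implies $K_{i,Q}\subset K_{i-1,Q'}$.

Let $\tau_{i,Q}$ be the first time $U$ hits $K_{i,Q}$. Choose $I$ with $\ep_I\asymp n^{-1/(2\beta+2)}$, and put
\[
\mathcal V_i=\ep_i^2\,N(\ep_i^{-2})/G(\ep_i^{-2}).
\]
Then $\ep_i^{-2}\mathcal V_i\ge1$ is nondecreasing in $i$, and $n\mathcal V_I\asymp r_n^{-2}$.

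\emph{Step 1: displacement since the first visit.} We claim that, for $t\le2$,
\begin{equation}\label{age}
\sum_QE\big[|X_t-X_{\tau_{i,Q}}|^2;\ \tau_{i,Q}\le t,\ \mathrm{dist}(U_t,K_{i,Q})\le\ep_i\big]\lesssim\mathcal V_i .
\end{equation}
Let $l\le4\ep_i^{-2}$ be a power of two. After hitting a cube, $U$ spends an expected time of at least $c\ep_i^2G(l)$ within distance $\ep_i$ of it during the next $l\ep_i^2$ time units. This follows from the strong Markov property and \eqref{heat}. By bounded overlap, the expected number of cubes first hit during $[t-l\ep_i^2,t]$ is therefore at most $Cl/G(l)$.

Consider a cube with $\max\{1,(t-\tau_{i,Q})/\ep_i^2\}\in(l/2,l]$. Given $\mcf_{\tau_{i,Q}}$, it contributes at most $C\ep_i^2l^{1-d/2}$ to \eqref{age}, again by \eqref{heat}. So the left side of \eqref{age} is at most $C\ep_i^2\sum_ll^{2-d/2}/G(l)$, summed over these powers of two. In each of the five cases of \eqref{rate}, this is $O(\mathcal V_i)$.

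\emph{Step 2: the imitating function.} Put $\gamma=\sum_{Q:\tau_{I,Q}\le1}f_1(X_{\tau_{I,Q}})\phi_{I,Q}$. For $t\le1$, $\gamma(U_t)$ is a convex combination of values $f_1(X_{\tau_{I,Q}})$ with $\tau_{I,Q}\le t$ and $U_t\in K_{I,Q}$. So \eqref{age} gives
\begin{equation}\label{imit}
E\int_0^1\{f_1(X_t)-\gamma(U_t)\}^2dt\lesssim\mathcal V_I .
\end{equation}
Define $\gamma_{i,Q}=0$ if $\tau_{i,Q}>1$. Otherwise put
\[
\gamma_{0,Q}=f_1(X_{\tau_{0,Q}}),\qquad\gamma_{i,Q}=\sum_{Q'}c_{QQ'}\{f_1(X_{\tau_{i,Q}})-f_1(X_{\tau_{i-1,Q'}})\}\quad(i\ge1).
\]
By telescoping, $\gamma=\sum_{i\le I}\sum_Q\gamma_{i,Q}\phi_{i,Q}$ on $\{U_t:t\le1\}$. We claim that
\begin{equation}\label{coef}
E\sum_Q\gamma_{i,Q}^2\lesssim\ep_i^{-2}\mathcal V_i .
\end{equation}
For $i=0$ this follows from the moments of $\sup_{t\le1}|X_t|$. Let $i\ge1$ and $\tau=\tau_{i,Q}$. Given $\mcf_\tau$, the set of $t\in[\tau,\tau+\ep_i^2]$ with $|X_t-X_\tau|\le\ep_i$ has expected length at least $c\ep_i^2$. For such $t$, and for $c_{QQ'}>0$, we have $\tau_{i-1,Q'}\le t$ and $\mathrm{dist}(U_t,K_{i,Q})\le\ep_i$. We also have
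\[
|X_\tau-X_{\tau_{i-1,Q'}}|\le\ep_i+|X_t-X_{\tau_{i-1,Q'}}|.
\]
Square this, integrate over these $t$, sum over $Q$, and apply \eqref{age} at level $i-1$. This gives $E\sum_Q\gamma_{i,Q}^2\lesssim\ep_i^{-2}(\ep_i^2+\mathcal V_{i-1})$, which proves \eqref{coef}.

\emph{Step 3: the prior.} Let $\Pi_n$ be the law of
\[
g=\sum_{i\le I}\alpha_i\sum_Q\vartheta_{i,Q}\phi_{i,Q},\qquad\alpha_i=c\,\ep_i^{\beta-1/2}\ep_I^{1/2},
\]
where the $\vartheta_{i,Q}$ are i.i.d.\ with density $\cos^2(\pi x/2)$ on $[-1,1]$. Since $\sum_i\alpha_i\ep_i^{-\beta}\lesssim c$, we have $g\in\mathcal C^\beta(L)$ for small $c$.

Condition on $X$. We compare both hypotheses with the intermediate mixture in which $\log S=g+f_0+\delta\gamma$. This mixture arises from $P_{n,0}$ by shifting each $\vartheta_{i,Q}$ by $\delta\gamma_{i,Q}/\alpha_i$. The density of $\vartheta_{i,Q}$ has finite Fisher information. By \eqref{coef}, the expected squared Hellinger distance between the two mixtures is at most
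\[
C\delta^2\sum_{i\le I}\alpha_i^{-2}\ep_i^{-2}\mathcal V_i\lesssim\delta^2\ep_I^{-2-2\beta}\mathcal V_I\asymp\delta^2/r_n^2 .
\]

Next compare the intermediate mixture with $P_{n,\delta}$, for fixed $g$. The increments of $Y$ are independent centered Gaussian variables. With probability tending to one, $X$ oscillates by at most $1$ on each sampling interval and $|\delta|\sup_t|f_1(X_t)-\gamma(U_t)|\le1$. On this event, the logarithms of the two variances of $\Delta_iY$ differ by at most $Cn|\delta|\int_{(i-1)/n}^{i/n}|f_1(X_t)-\gamma(U_t)|dt$. The squared Hellinger distance is then at most $Cn\delta^2\int_0^1\{f_1(X_t)-\gamma(U_t)\}^2dt$. By \eqref{imit}, this bound has expectation $O(\delta^2/r_n^2)$. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sel}}
Put $\mbbh^0=-\|\zeta\|_n^2/(2r_n^2)$. By \eqref{sand}, every correctly specified candidate has maximum $\mbbh^0+O_p(1)$. This proves (i).

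For (ii), apply Proposition \ref{key} to $F(x)=(f_m(x,\cdot),f(x))$, with values in the direct sum of a Sobolev space and $\R$. As in \eqref{quad}, we get $\max\mbbh_{m,n}-\mbbh^0\le r_n^{-2}(Cr_n-c)$ outside an event of arbitrarily small probability. This dominates the penalties because $\rho_nr_n^2\to0$.

For (iii), \eqref{sand} for $\bar f$ gives $\max\mbbh_{m,n}-\mbbh^0\le-c\delta_n^2/r_n^2$ in the same sense. This also dominates the penalties. \qed

\subsection{Proof of Theorem \ref{thm:free}}
Apply Proposition \ref{key}(i) with $\mch=\mch_0$ and $F(x)=\exp(-|x-\cdot|^2)$, so that $F_h=h$. This gives
\[
T_n=|\delta_n|\sup_{\|h\|\le1}\langle h,f_1\rangle_n+O_p(r_n),
\]
which settles the case $\delta_n=0$.

Now apply parts (ii) and (iii), with $F=f_1$. Outside an event of arbitrarily small probability, $\|f_1\|_n\ge c$, $Z_n\le C$, and $X$ stays in a fixed ball. The space $\mch_0$ contains $e^{-|x|^2}$ times every polynomial, so it is dense in $C^1$ on this ball. Hence there is a fixed $h\in\mch_0$ with $\|h-f_1\|_n\le c/2$ on the same event. Then $\langle h,f_1\rangle_n\ge c^2/2$, and so $T_n\ge c'|\delta_n|-O_p(r_n)$. \qed

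\appendix
\section{Auxiliary results}\label{sec:app}

This appendix proves Proposition \ref{key}. A Girsanov transformation with bounded kernel $\sigma'^\top(\sigma'^{\otimes2})^{-1}\mu'$ removes $\mu'$. The densities in both directions are bounded in $L^2$, so statements in probability carry over. We may thus assume that $\mu'=0$ and $|\mu|\lesssim1+\sqrt{S(X)}$. Then $X$ is a Markov process satisfying \eqref{heat}, and $S(X_t)^{\pm1}$ has bounded moments of every order.

\subsection{Responses and weights}
Let $\xi_j\in\R^4$ be the vector $(\sqrt n\Delta_{4j+i}w^1)_{i\le4}$ minus its mean. Then $|\xi_j|^2$ is $\chi^2_3$-distributed. Put $c_0=E\log|\xi_j|^2$ and $\eta_j=\log|\xi_j|^2-c_0$. Each $\eta_j$ is $\mcf_{t_{j+1}}$-measurable and independent of $\mcf_{t_j}$. The sequence $(\eta_j)$ is independent of the grid values $(w_{t_j})_j$.

\begin{lem}\label{resp}
Write $\zeta_j=c_0+g(U_{t_j})+\eta_j+\mathsf r_j$ and $\bar{\mathsf r}_b=k^{-1}\sum_{j\in\mcj_b}|\mathsf r_j|$. Then $\sum_b\bar{\mathsf r}_b^2=O_p(1/k)$.
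\end{lem}

\begin{proof}
First let $J=0$. Since $\log S$ is Lipschitz, $Q_j=S(X_{t_j})|\xi_j+\mathsf e_j|^2$, where $\mathsf e_j=O(n^{-1/2})$ in every $L^p$. The variable $|\xi_j|^{-1}$ has all moments of order below $3$. So $\mathsf d_j=|\mathsf e_j|/|\xi_j|$ is $O(n^{-1/2})$ in $L^{5/2}$.

Put $\ell_j^\circ=\log(S(X_{t_j})|\xi_j|^2)$. Then $\mathsf r_j=\ell_j-\ell_j^\circ$ and $Ee^{|\ell_j^\circ|}\le C$, and
\[
|\mathsf r_j|\le C\mathsf d_j+2\log n\cdot1\{\mathsf d_j>1/2\}+(|\ell_j^\circ|-\log n)_+ .
\]
Hence $E\mathsf r_j^2\lesssim1/n$ and $E\sum_b\bar{\mathsf r}_b^2\lesssim1/k$.

With probability tending to one, $J$ changes at most $n^{1/5}$ responses, each by at most $2\log n$. Its contribution is at most $C(n^{1/5}\log n/k)^2=o(1/k)$.
\end{proof}

For $e=(b,b')$, let $I_e$ be the indicator that $|u_{b'}-u_b|\le\ep$ and that the maxima in $\chi_b$ and $\chi_{b'}$ are at most $1$. Put $R_e=1+\ep^{-1}\max_{j\in\mcj_b\cup\mcj_{b'}}|X_{t_j}-x_b|$. By Cramer's rule, $D_e(\phi)=\sum_{j\in\mcj_b\cup\mcj_{b'}}\omega_{e,j}\phi_j$, with the following properties.
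\begin{itemize}
\item[(W1)] $k\omega_{e,j}$ and $\psi_e$ vanish when $I_e=0$. They are bounded Lipschitz functions of $\mathsf y=(y_b,y_{b'},(u_{b'}-u_b)/\ep)$ in the maximum norm, uniformly in $n$. For $d\ge5$ they depend only on $U$.
\item[(W2)] $D_e$ annihilates polynomials in $U$ of degree at most $\kappa$. The weights sum to $\psi_e$ on $\mcj_{b'}$ and to $-\psi_e$ on $\mcj_b$.
\end{itemize}
In particular, $\|D_e(F)\|\lesssim\ep I_eR_e$.

Put $A^g_e=\ep^{-\beta}D_e(g)$ and $A_e^\eta=\sqrt kD_e(\eta)$. By (W2), we may subtract from $g$ its Taylor polynomial of degree $\kappa-1$ at $u_b$. On bounded sets, the remainder at $u_b+\ep z$ and its Lipschitz constant in $z$ are $O(\ep^\beta)$. So, for fixed $u_b$, $A_e^g$ is a bounded Lipschitz function of $\mathsf y$. The variable $A_e^\eta$ is a linear combination of the martingale sums $k^{-1/2}\sum_j\mathsf p(z_{b,j})\eta_j$ of the two blocks. Its coefficients are bounded Lipschitz functions of $\mathsf y$.

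To \emph{freeze} block $b$ means to replace $y_{b,j}$ by $\sigma'(x_b)(w_{t_j}-w_{(2b-1)\ep^2})/\ep$. When $b'=b+1$, we may also freeze $\sigma'$ at $x_b$ over both blocks and the gap between them. Let $E_{x,x'}$ denote expectation when two blocks are run independently from $x$ and $x'$. Burkholder's inequality gives the following facts. They hold under $E_{x,x'}$, and also conditionally on the past at the start of a pair with lag $1$.
\begin{itemize}
\item[(F1)] $A_e^g$ and $A_e^\eta$ are bounded in every $L^p$. Freezing changes $\mathsf y$, $\psi_e$, $A_e^g$ and $A_e^\eta$ by $O(\ep)$ in every $L^p$.
\item[(F2)] The frozen $A^\eta_e$ has mean zero given the grid values of $w$.
\item[(F3)] For large $n$, $E[\chi_b^2\mid x_b]\ge c$. For lag $1$, also $E[\psi_e^2\mid x_b]\ge c$.
\end{itemize}
For (F3), freeze and let $k\to\infty$. The empirical Gram matrix tends to that of a nondegenerate Brownian path. The latter is a.s.\ nonsingular, because the values of the path at distinct times have a joint density. The other factors are positive with positive probability. The bound is uniform because $\sigma'(x)$ stays in a compact set of full-rank matrices.

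\subsection{Two pairs of blocks}
Let $e,e'$ have lags $l\le l'$. Order their four blocks as $b_1\le b_2\le b_3\le b_4$, and put $a_0=b_1$ and $a_i=b_{i+1}-b_i$ for $i=1,2,3$.

Call the pairs \emph{separated} if they are $(b_1,b_2)$ and $(b_3,b_4)$. In this case put $\varpi=(ll')^{-d/2}$. Otherwise call them \emph{overlapping}, and put
\[
s=\max(a_1,a_3,1),\qquad s'=\min(a_1,a_3),\qquad\varpi=(ls)^{-d/2}.
\]
Overlapping pairs satisfy $l'\le l+2s$. They are either nested, with $a_2=l$, or crossing, with $a_2=l-s'$. The numbers $(a_0,l,s,s')$ determine them up to a bounded number of choices.

\begin{lem}\label{pairs}
For fixed $i,i'\ge0$,
\[
E[I_eR_e^i\mid\mcf_{(2b-1)\ep^2}]\lesssim l^{(i-d)/2},\qquad E[I_eI_{e'}R_e^iR_{e'}^{i'}]\lesssim l^{i/2}l'^{\,i'/2}\varpi .
\]
The bounds remain true if $I_e$ and $I_{e'}$ are multiplied by the corresponding $|A^g|$ or $|A^\eta|$.
\end{lem}

\begin{proof}
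For $d\ge5$ all lags equal $1$, and moment bounds suffice. Let $d\le4$, and measure space in units of $\ep$ and time in units of $\ep^2$. On $\{I_eI_{e'}=1\}$, each block involved has displacement at most $1$. By \eqref{heat}, the transition density from its end to the start of the next block involved is at most $C\varphi_{Ca_i}(x_{b_{i+1}}-x_{b_i})$. The factors $A$ can then be integrated out using (F1) and the Cauchy--Schwarz inequality.

This leaves the same expectation for a Gaussian walk with independent $N(0,Ca_iI)$ steps. Its $U$- and $V$-parts are independent, and the $V$-part gives the factor $l^{i/2}l'^{\,i'/2}$. The pair $e$ is matched with probability $O(l^{-d/2})$. If the pairs are separated, their matchings are independent. If they overlap, the larger of the steps $a_1,a_3$ belongs only to $e'$. Given the other steps, $e'$ is then matched with probability $O(s^{-d/2})$.
\end{proof}

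\subsection{Proof of Proposition \ref{key}(i)}
By \eqref{tune}, it suffices to prove
\begin{equation}\label{goal}
\Big\|\sum_eD_e(F)D_e(\zeta)\Big\|=O_p\big(\sqrt{NG/k}\big).
\end{equation}
The constant $c_0$ drops out by (W2).

\emph{Step 1: the remainder.} By the Cauchy--Schwarz inequality, the contribution of $\mathsf r$ is at most
\[
C\Big\{\sum_b\Big(\sum_{e\ni b}\ep I_eR_e\Big)^2\Big\}^{1/2}\Big\{\sum_b\bar{\mathsf r}_b^2\Big\}^{1/2}.
\]
Two pairs that share a block are overlapping with $s'=0$ or separated with $a_2=0$. By Lemma \ref{pairs}, the first brace has expectation at most $C\ep^2B\sum_{l,s\le B}(l+s)(ls)^{-d/2}\lesssim NG$. Lemma \ref{resp} bounds the second brace.

\emph{Step 2: the case $d\ge5$.} Here $N\asymp G\asymp1$. For $e=(b,b+1)$, the term $\mathsf t_b=D_e(F)D_e(g+\eta)$ is $O(\ep k^{-1/2})$ in $L^2$. Let $y_j=(X_{t_j}-x_b)/\ep$ on both blocks. Taylor's formula gives $D_e(F)=\ep\,\p F(x_b)D_e(y)+O(\ep^2R_e^2)$.

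Freeze over the whole pair. The $V$-part of the frozen path is a linear function of its $U$-part $y^U$, plus a nondegenerate Brownian motion $y^\perp$ independent of $y^U$. The operator $D_e$ annihilates $y^U$. The weights and $D_e(g+\eta)$ depend only on $(y^U,\eta)$, which is independent of the grid values of $y^\perp$. So the frozen leading term has conditional mean zero.

By (F1), $\|E[\mathsf t_b\mid\mcf_{(2b-1)\ep^2}]\|\lesssim\ep^2k^{-1/2}$. After centering, the terms with even $b$ are martingale differences, and so are those with odd $b$. Hence $\sum_b\mathsf t_b$ has $L^2$-norm at most $C(\sqrt B\ep+B\ep^2)k^{-1/2}\lesssim k^{-1/2}$. This proves \eqref{goal} for $d\ge5$.

\emph{Step 3: reduction for $d\le4$.} Put $\Sigma_\alpha=\sum_{l\in\Lambda}l^{\alpha-d/2}$. For $d=1,2,3,4$ respectively,
\begin{equation}\label{sums}
NG\asymp B^2,\ B\log B,\ \sqrt B,\ \log B,\qquad
B\Sigma_0^2\lesssim B^2,\ B(\log\log B)^2,\ \log B,\ 1 .
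\end{equation}
In particular, $B\Sigma_0^2\lesssim NG$. By (W2), $D_e(F)=\psi_e\{F(x_{b'})-F(x_b)\}+O(\ep I_e)$. By Lemma \ref{pairs}, the error term contributes $O_p(\ep B\Sigma_0k^{-1/2})$, which is within \eqref{goal}.

For $A=A^g$ or $A^\eta$, put
\[
\mathcal S=\sum_e\{F(x_{b'})-F(x_b)\}\psi_eA_e .
\]
By \eqref{tune}, it remains to prove
\begin{equation}\label{goal2}
E\|\mathcal S\|^2\lesssim\begin{cases}NG\log B,&\text{if }A=A^g\text{ and }d\le2,\\ NG,&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 4: cancellation within one pair.} Let $\bar A(x,x')=E_{x,x'}[\psi_eA_e]$. It vanishes unless $|u-u'|\le\ep$. For $A=A^\eta$, (F1) and (F2) give $\bar A=O(\ep)$. For $A=A^g$ we claim that
\begin{equation}\label{div}
\bar A=\sum_{i=1}^d\ep\,(\p_{u_i}+\p_{u'_i})\mathbf A_i+O(\ep),
\end{equation}
where the functions $\mathbf A_i(x,x')$ are bounded and also vanish unless $|u-u'|\le\ep$.

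Only the constant $L$ enters the final bound, so by mollification we may assume that $g$ is smooth. Freeze the two blocks with matrices $\alpha$ and $\alpha'$. Let $u+\ep\mathsf z_j$ be the frozen positions of $U$. For fixed $\alpha$, $\alpha'$ and $u'-u$, the frozen weights and the $\mathsf z_j$ do not depend on $u$. Define
\[
\mathbf A_i=\ep^{-\beta}E\sum_j\psi_e\,\omega_{e,j}\,\mathsf z_{j,i}\int_0^1g(u+t\ep\mathsf z_j)\,dt .
\]
With $\alpha$, $\alpha'$ and $u'-u$ fixed, we get
\[
\sum_i\ep\,\p_{u_i}\mathbf A_i=\ep^{-\beta}E\sum_j\psi_e\,\omega_{e,j}\{g(u+\ep\mathsf z_j)-g(u)\}.
\]
By (W2), this is the frozen version of $\bar A$. Also by (W2), $\mathbf A_i$ does not change when a polynomial of degree $\kappa-1$ is subtracted from $g$. So $\mathbf A_i$ is bounded and Lipschitz in $(\alpha,\alpha')$, uniformly in $n$. Now substitute $\alpha=\sigma'(x)$ and $\alpha'=\sigma'(x')$. Their variation adds $O(\ep)$ to the derivative in \eqref{div}, and (F1) finishes the proof of the claim.

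From now on, measure space in units of $\ep$ and time in units of $\ep^2$. The bounds \eqref{heat} keep their form, and $\|\p F\|\lesssim\ep$. Define a signed measure $\nu$ on the starting and end points of two blocks by
\[
\int H\,d\nu=\iint E_{x,x'}\big[\psi_eA_e\,H(x,x^+,x',x'^+)\big]dx\,dx' .
\]
Write $H(x,x^+,x',x'^+)$ as $H(x,x,x',x')$ plus the integral of its gradient along the joining segment. In the first term, use \eqref{div} and integrate by parts, or use $\bar A=O(\ep)$ if $A=A^\eta$. For smooth, rapidly decaying $H$, this gives
\begin{equation}\label{rep}
\int H\,d\nu=\ep\int H\,d\nu_0+\sum_{i\ge1}\int\p_iH\,d\nu_i .
\end{equation}
Here the $\p_i$ run over the coordinates of $(x,x^+,x',x'^+)$. Each $\nu_i$, $i\ge0$, is carried by the set where $|x^+-x|$, $|x'^+-x'|$ and $|u-u'|$ are at most $1$. The $(x,x')$-marginal of $|\nu_i|$ is at most $C\,dx\,dx'$. For $A=A^\eta$, only derivatives in the end points $x^+,x'^+$ occur.

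\emph{Step 5: the cross moments.} Suppose that $e=(b,b')$ and $e'=(\tilde b,\tilde b')$ involve four distinct blocks. By the Markov property, their term in $E\|\mathcal S\|^2$ equals $\iint H\,d\nu\,d\nu$, where
\[
H=p_{2a_0-1}(x_0,x_{b_1})\prod_{i=1}^3p_{2a_i-1}(x_{b_i}^+,x_{b_{i+1}})\cdot\big(F(x_{b'})-F(x_b),\,F(x_{\tilde b'})-F(x_{\tilde b})\big)_\mch .
\]
Apply \eqref{rep} to each of the two pairs. By \eqref{heat}, a derivative of the $i$-th kernel gains a factor $a_i^{-1/2}$. A derivative of an increment of $F$ gains the inverse square root of its lag. The measure $\nu_0$ gains $\ep$, which is $O(a_i^{-1/2})$ for every $i$. The integral that remains is the Gaussian one bounded in Lemma \ref{pairs}. So the term is at most $C\ep^2\sqrt{ll'}\,\varpi\,\mathsf g$, with $\mathsf g$ as follows:
\[
\begin{array}{l|c|c}
&\text{overlapping}&\text{separated}\\\hline
A^g&a_0^{-1}+s'^{-1}+a_2^{-1}&(a_0^{-1/2}+a_1^{-1/2}+a_2^{-1/2})(a_2^{-1/2}+a_3^{-1/2})\\[1mm]
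A^\eta&(s's)^{-1/2}+(s'a_2)^{-1/2}&(a_1^{-1/2}+a_2^{-1/2})\,a_3^{-1/2}
\end{array}
\]
The row for $A^\eta$ uses the fact that the end points of distinct blocks enter distinct kernels. If two of the blocks coincide, Lemma \ref{pairs} gives the same bound with $\mathsf g=1$.

\emph{Step 6: summation.} Recall that $\ep^2B\le1$. First take overlapping pairs, with $l$ and $s$ fixed. The sum of $\mathsf g$ over $a_0\le B$ and $0\le s'\le s$ is
\[
O\big(B\{1+\sqrt{s/l}\}\big)\ \text{ for }A^\eta,\qquad O\big(B\{1+\log s+s/l\}\big)\ \text{ for }A^g.
\]
Also $\sqrt{ll'}\lesssim l+\sqrt{ls}$. For $A^\eta$ the total is therefore at most $C\sum_{l,s\le B}(l+s)(ls)^{-d/2}\lesssim NG$. For $A^g$ it is at most a constant times
\[
\sum_{l,s\le B}(l+\sqrt{ls})(1+\log s)(ls)^{-d/2}+NG+\Sigma_{-1/2}\sum_{s\le B}s^{(3-d)/2}.
\]
The first sum is $O(NG\log B)$ for $d\le2$ and $O(N)$ for $d=3,4$. The last term is of order $B^2\log\log B$, $B\sqrt{\log B}$, $\log B$ and $B^{-1/4}$ for $d=1,2,3,4$. By \eqref{sums}, all these terms satisfy \eqref{goal2}.

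Now take separated pairs. The sum of $\mathsf g$ over $a_0$ and $a_2$ is $O(B^2/\sqrt{ll'}+B)$ for $A^\eta$. For $A^g$ there is an extra term $O(B\log B)$. So the total is $O(B\Sigma_0^2+\Sigma_{1/2}^2)$, with an extra $O(\Sigma_{1/2}^2\log B)$ for $A^g$. By the Cauchy--Schwarz inequality, $\Sigma_{1/2}^2\le NG$. For $d=3,4$ we also have $\Sigma_{1/2}^2\log B\lesssim N$. Together with \eqref{sums}, this proves \eqref{goal2}. \qed

\subsection{Proof of Proposition \ref{key}(ii) and (iii)}
Part (iii) holds with $Z_n^2=CN^{-1}\sum_e\ep^2I_eR_e^2$, which has bounded expectation by Lemma \ref{pairs}.

For (ii), we first show that, for large $n$ and each pair $e=(b,b')$ with lag $l\in\Lambda$,
\begin{equation}\label{lowV}
E[D_e(V)^{\otimes2}\mid\mcf_{(2b-1)\ep^2}]\succeq c\,\ep^2l^{1-d/2}I .
\end{equation}
Let $d\le4$. Then $D_e(V)=\psi_e(v_{b'}-v_b)+O(\ep I_e)$. Suppose $\chi_b>0$. By \eqref{heat}, the conditional density of $x_{b'}$ is at least $c(\ep^2l)^{-(d+q)/2}$ on the set where $|u_{b'}-u_b|\le\ep/2$ and $|v_{b'}-v_b|\le\ep\sqrt l$. With (F3), this gives \eqref{lowV} for the main term. The error term has second moment $O(\ep^2l^{-d/2})$, which is negligible because $\min\Lambda\to\infty$.

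For $d\ge5$, freeze as in Step 2. The increment of $y^\perp$ over the gap enters $D_e(V)/\ep$ with coefficient $\psi_e$. It is independent of the weights and of the other increments. So (F1) and (F3) give \eqref{lowV}.

Next split $[0,1]$ into $K$ equal windows. Let $\mathcal P_i$ be the set of pairs that lie entirely in window $i$. Put
\[
\Xi_i=\sum_{e\in\mathcal P_i}D_e(V)^{\otimes2},\qquad\mathsf n=N(B/K)/K .
\]
The constants below do not depend on $K$, provided that $n\ge n_0(K)$. The choice of $\Lambda$ ensures that $\sum_{l\in\Lambda,\,l\le B/(2K)}l^{1-d/2}\ge cN(B/K)$. Hence \eqref{lowV} and Lemma \ref{pairs} give
\begin{equation}\label{Xi}
E[\Xi_i\mid\mcf_{(i-1)/K}]\succeq c\,\mathsf n\,I,\qquad E|\Xi_i|^2\lesssim\mathsf n^2 .
\end{equation}
In the second bound, the separated pairs contribute $O(\mathsf n^2)$ directly. The overlapping pairs contribute at most $C\ep^4(B/K)^2\sum_{l,s\le B/K}(ls)^{1-d/2}\lesssim\mathsf n^2$.

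Put $\mathsf j_i=\p_vF_h(X_{(i-1)/K})$. For $e\in\mathcal P_i$, Taylor's formula and (W2) give
\[
|D_e(F_h)-\mathsf j_i^\top D_e(V)|\lesssim\|h\|\,\ep I_eR_e\big(|x_b-X_{(i-1)/K}|+\ep R_e\big).
\]
Square this and sum over all windows. By Lemma \ref{pairs}, the coefficient of $\|h\|^2$ has expectation $O(\mathsf n)$.

The quadratic form $h\mapsto\sum_i\mathsf j_i^\top(\Xi_i-E[\Xi_i\mid\mcf_{(i-1)/K}])\mathsf j_i$ is given by a sum of martingale differences in the space of Hilbert--Schmidt operators on $\mch$. By \eqref{Xi}, its norm has expectation $O(\sqrt K\,\mathsf n)$. Finally, $K^{-1}\sum_i|\mathsf j_i|^2$ differs from $\mce(F_h)$ by at most $\|h\|^2$ times a variable with expectation $O(K^{-1/2})$.

Combining these three bounds with \eqref{Xi}, we obtain
\[
\sum_eD_e(F_h)^2\ge c\,N(B/K)\big\{\mce(F_h)-\mathsf R\|h\|^2\big\}\quad\text{for all }h,
\]
where $\mathsf R\ge0$ and $E\mathsf R\lesssim K^{-1/2}$. Choose $K$ so large that $P[\mathsf R>\delta]\le\delta$. For this fixed $K$ we have $N(B/K)\asymp N$, which proves (ii). \qed

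\begin{thebibliography}{99}
\bibitem{Aro68} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.
\bibitem{Bie82} H. J. Bierens. Consistent model specification tests. \emph{J. Econometrics}, 20:105--134, 1982.
\bibitem{BLW16} L. D. Brown, M. Levine, and L. Wang. A semiparametric multivariate partially linear model: a difference approach. \emph{J. Statist. Plann. Inference}, 178, 2016.
\bibitem{CGL12} J. Chen, J. Gao, and D. Li. Estimation in semi-parametric regression with non-stationary regressors. \emph{Bernoulli}, 18:678--702, 2012.
\bibitem{DGT16} C. Dong, J. Gao, and D. Tj{\o}stheim. Estimation for single-index and partially linear single-index integrated models. \emph{Ann. Statist.}, 44:425--453, 2016.
\bibitem{DEK50} A. Dvoretzky, P. Erd\H{o}s, and S. Kakutani. Double points of paths of Brownian motion in $n$-space. \emph{Acta Sci. Math. Szeged}, 12:75--81, 1950.
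\bibitem{EM18} S. Eguchi and H. Masuda. Schwarz type model comparison for LAQ models. \emph{Bernoulli}, 24:2278--2327, 2018.
\bibitem{EM25} S. Eguchi and H. Masuda. Robustified Gaussian quasi-likelihood inference for volatility. arXiv:2510.02666, 2025.
\bibitem{EM26} S. Eguchi and H. Masuda. Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463, 2026.
\bibitem{Fri64} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\bibitem{GJ93} V. Genon-Catalot and J. Jacod. On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 29:119--151, 1993.
\bibitem{Hof99} M. Hoffmann. $L_p$ estimation of the diffusion coefficient. \emph{Bernoulli}, 5:447--481, 1999.
\bibitem{HP05} B. E. Honor\'e and J. L. Powell. Pairwise difference estimators for nonlinear models. In \emph{Identification and Inference for Econometric Models}. Cambridge University Press, 2005.
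\bibitem{Law91} G. F. Lawler. \emph{Intersections of Random Walks}. Birkh\"auser, 1991.
\bibitem{LTT16} J. Li, V. Todorov, and G. Tauchen. Inference theory for volatility functional dependencies. \emph{J. Econometrics}, 193:17--34, 2016.
\bibitem{Phi86} P. C. B. Phillips. Understanding spurious regressions in econometrics. \emph{J. Econometrics}, 33:311--340, 1986.
\bibitem{PR12} M. Podolskij and M. Rosenbaum. Testing the local volatility assumption: a statistical approach. \emph{Ann. Finance}, 8:31--48, 2012.
\bibitem{Rob88} P. M. Robinson. Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56:931--954, 1988.
\bibitem{Sch78} G. Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.}, 6:461--464, 1978.
\bibitem{UY13} M. Uchida and N. Yoshida. Quasi likelihood analysis of volatility and nondegeneracy of statistical random field. \emph{Stochastic Process. Appl.}, 123:2851--2876, 2013.
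\bibitem{WM14} C. D. Wang and P. A. Mykland. The estimation of leverage effect with high-frequency data. \emph{J. Amer. Statist. Assoc.}, 109:197--215, 2014.
\bibitem{Yat97} A. Yatchew. An elementary estimator of the partial linear model. \emph{Econom. Lett.}, 57:135--143, 1997.
\bibitem{ZW26} A. Z. Zambom and Q. Wang. Nonparametric testing and variable selection for ARCH-m(X) model. arXiv:2604.26843, 2026.
\end{thebibliography}

\end{document}
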